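# Second-Order Optimal Active Learning of Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget of $n$ Gaussian contexts in $\mathbb R^d$ must be divided among $m$ linear models with unknown noise variances, so as to minimize the largest expected prediction error. Riquelme, Ghavamzadeh and Lazaric (2017) obtained regret of order $n^{-3/2}$ against the optimal static allocation, with a constant that diverges as the variances become unequal. We give a simple index rule that does at least as well as the optimal static allocation does with $49$ fewer samples per model. Its regret is $O(mdS/n^2)$, where $S$ is the sum of the variances, with no logarithms and no dependence on the smallest variance. We then find the exact local minimax regret. It is $2(m-1)(d-1)S/n^2+o(n^{-2})$ for algorithms that select a model before seeing the current context. For unrestricted algorithms we also find the exact constant, and it is negative whenever $d\ge2$.

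## 1. Introduction

We consider a learner who fits $m$ linear models from a total of $n$ observations and is judged by the model with the largest expected prediction error. Samples are wasted for two reasons: **1)** the noise variances, which determine the right allocation, have to be estimated, and **2)** the contexts are random, so no model receives a perfectly conditioned design. Both effects appear, for example, in a trial that assigns incoming patients to treatments in order to predict the response to each treatment. In this paper we determine how many samples are necessarily lost.

The problem without contexts is due to Antos et al. (2010). For bounded observations they proved regret $\tilde O(n^{-3/2})$ and conjectured that this rate is optimal. Carpentier et al. (2011) reached the same rate with upper confidence bounds, also for Gaussian arms. Riquelme et al. (2017) introduced the contextual problem. Their main result (Theorem 6 there) is that, given an upper bound on the variances, the Trace-UCB algorithm has regret
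$$\tilde O\Big(\frac1{\sigma_{\min}^2}\Big(\frac d{\lambda_{\min}n}\Big)^{3/2}\Big),\qquad \lambda_{\min}=\frac{\sigma_{\min}^2}{\sum_j\sigma_j^2}. \tag{1}$$
Aznag et al. (2025) and Wei et al. (2025) improved the constants and logarithms in the context-free $n^{-3/2}$ bounds. They also obtained $\tilde O(n^{-2})$ when the maximum is replaced by a finite $p$-norm, and Wei et al. did so for a surrogate of the summed contextual error. The $n^{-3/2}$ lower bounds of Aznag et al. (2026) concern $\mathbb E\max_i\sigma_i^2/k_i$, where $k_i$ is the number of samples of arm $i$. They do not apply to the loss in (1), where the maximum is outside the expectation. For that loss we know of no earlier rate faster than $n^{-3/2}$.

Several ideas below come from sequential statistics. When estimating one normal mean, an unknown variance has a bounded cost (Simons, 1968; Starr and Woodroofe, 1969). Robbins et al. (1967) allocate between two populations by estimated variances. Three-stage designs with second-order guarantees appear in Hall (1981) and Woodroofe and Hardwick (1990), and second-order local minimax bounds in Woodroofe (1985). The benefit of balancing covariates with a biased coin goes back to Atkinson (1982); see Fang and Ma (2026) for response-adaptive targets.

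**Contributions.** We propose Shift-RSS, which has no inputs, and replace (1) by a finite-sample bound of order $mdS/n^2$ that holds for all variances (Theorem 2). We then propose Balance, and prove that it attains the exact second-order constant. The matching lower bound covers all allocation rules and all estimators (Theorem 5). In particular, for $d\ge2$ and large $n$, a learner that does not know the variances beats the static allocation that does.

## 2. Preliminaries

**The problem.** There are $m\ge2$ instances with unknown parameters $\beta_i\in\mathbb R^d$ and $\sigma_i^2>0$. At round $t\in[n]$ the algorithm receives an independent context $X_t\sim\mathcal N(0,\Sigma)$, selects $I_t\in[m]$, and observes $Y_t=X_t^{\mathsf T}\beta_{I_t}+\sigma_{I_t}\epsilon_t$. The $\epsilon_t$ are independent standard normal variables. The algorithm may use a random seed. It finally returns estimates $\hat\beta_i$ and incurs the loss
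$$L_n=\max_{i\in[m]}\mathbb E\|\hat\beta_i-\beta_i\|_\Sigma^2 .$$
As in Riquelme et al. (2017), $\Sigma\succ0$ is known, so we whiten the contexts and take $\Sigma=I$. We write
$$S=\sum_i\sigma_i^2,\qquad\lambda_i=\frac{\sigma_i^2}S,\qquad k_i=\sum_t\mathbb 1\{I_t=i\},\qquad A_i=\sum_{t:I_t=i}X_tX_t^{\mathsf T}.$$
An algorithm is *blind* if it chooses $I_t$ from the past data and its seed, without using $X_t$. Trace-UCB is blind.

**Optimal static allocation.** If the $k_i$ are fixed in advance, ordinary least squares (OLS) has error $d\sigma_i^2/(k_i-d-1)$, by the inverse Wishart formula. Optimizing over real $k_i$ gives the benchmark and the regret of Riquelme et al. (2017):
$$L_n^*=\frac{dS}{n-m(d+1)},\qquad R_n=L_n-L_n^* .$$

**Residual-based algorithms.** Almost surely, any $d$ of the contexts are linearly independent. Suppose instance $I_t$ already has at least $d$ samples, with Gram matrix $A$ and OLS estimate $\hat\beta$. The *recursive residual* (Brown et al., 1975) is
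$$e_t=\frac{Y_t-X_t^{\mathsf T}\hat\beta}{\sqrt{1+X_t^{\mathsf T}A^{-1}X_t}} .$$
The new sample increases the residual sum of squares of that instance by $e_t^2$ (Riquelme et al., 2017, Lemma 8).

We call an algorithm *residual-based* if it first selects each instance $d$ times in a fixed order, then chooses $I_t$ from its seed, $X_1,\dots,X_t$ and the past residuals, and finally returns OLS estimates. The next lemma is the independence argument of Riquelme et al. (2017, Lemma 9), stated so that $I_t$ may depend on $X_t$.

**Lemma 1.** *For a residual-based algorithm, the variables $e_t/\sigma_{I_t}$, $md<t\le n$, are i.i.d. $\mathcal N(0,1)$ and independent of the contexts and the seed. Moreover, $\mathbb E\|\hat\beta_i-\beta_i\|^2=\sigma_i^2\,\mathbb E\operatorname{Tr}A_i^{-1}$.*

*Proof.* See Appendix A.

## 3. The Shift-RSS Algorithm

> **Algorithm 1: Shift-RSS**
> 1. Select the instances in turn until each has $d+25$ samples.
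> 2. At each later round, select an instance maximizing the score $Q_i/(k_i-d-24)^2$. Here $k_i$ is its current number of samples and $Q_i$ its current residual sum of squares.
> 3. Return the OLS estimates.

The algorithm is blind. It does not use $n$, $\Sigma$, or any bound on the variances.

**Intuition.** The number of samples of an instance fluctuates on the scale $\sqrt n$. Since the loss takes the expectation before the maximum, centered fluctuations matter only through their variance, and contribute $O(n^{-2})$. A confidence bonus of order $k_i^{-1/2}$ would in general move the *mean* allocation by order $\sqrt n$. The shift in our score acts as a much smaller bonus, of relative order $1/k_i$. This is still enough to protect an instance whose first residuals happen to be small.

**Performance Analysis.**

**Theorem 2.** *For all $\beta_i$, all $\sigma_i^2>0$ and all $n>m(d+50)$, Shift-RSS satisfies*
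$$L_n\le\frac{dS}{n-m(d+50)}=L^*_{n-49m}. \tag{2}$$
*In particular, $R_n\le196\,mdS/n^2$ whenever $n\ge2m(d+50)$.*

Compared with (1), the exponent improves from $3/2$ to $2$, and the factors involving $\sigma_{\min}$, $\lambda_{\min}$ and $\log n$ disappear. The price of $49$ samples per instance does not grow with $d$. Hence (2) gives $L_n/L_n^*\to1$ as soon as $n/m-d\to\infty$, even if $n/(md)\to1$.

**Remark 1 (no contexts).** The proof also applies when $d=1$ and $X_t\equiv1$, where the error of instance $i$ is $\sigma_i^2\mathbb E[1/k_i]$. It gives $L_n\le S/(n-51m)$, against the static optimum $S/n$. So the rate $n^{-3/2}$ is not optimal for Gaussian arms either. We make no claim about bounded observations.

**Sketch of the proof of Theorem 2.** The sum of all squared standardized residuals is a chi-squared variable, whatever the allocation. By Cauchy–Schwarz, this one variable bounds the lowest winning score. The interaction among the $m$ instances then reduces to a single boundary-crossing problem, which the next lemma solves. Both proofs are in Appendix B.

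**Lemma 3.** *Let $c=24$ and $0<a\le N-2c$. Let $z_1,\dots,z_N$ be i.i.d. $\chi_1^2$, and put $U_r=z_1+\dots+z_r$ and $V_r=NU_r/U_N$. Then*
$$\rho(a)=\min\{r\in\{c+1,\dots,N\}:(r-c)^2\ge aV_r\}$$
*is well defined, and $\mathbb E[1/(\rho(a)-1)]\le1/a$.*

## 4. The Balance Algorithm

We now fix $m$ and $d$ and look for the best coefficient of $n^{-2}$.

**Intuition.** The current context can be used in two ways. First, the learner can keep every $A_i$ nearly proportional to $\sum_jA_j$, so that imperfect conditioning is paid for once instead of $m$ times. Second, a short context says little about $\beta_i$, but it says as much about $\sigma_i^2$ as a long one. Instances with a small share of the budget should therefore receive many short contexts.

To quantify the second effect, let $\lambda$ be a positive probability vector and $X\sim\mathcal N(0,I)$. A measurable map $\pi$ from $\mathbb R^d$ to probability vectors on $[m]$ is *feasible for $\lambda$* if $\mathbb E[\pi_i(X)\|X\|^2]=d\lambda_i$ for all $i$. Define
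$$\Gamma(\lambda)=\inf_{\pi\text{ feasible}}\ \sum_{i=1}^m\frac{\lambda_i(1-\lambda_i)}{\mathbb E\,\pi_i(X)} . \tag{3}$$
Averaging over rotations, we may restrict to radial $\pi$. For these, $\mathbb E[\pi_i(X)XX^{\mathsf T}]=\lambda_iI$.

**Proposition 4.** *Every feasible $\pi$ has $\mathbb E\pi_i(X)\ge\lambda_i^2/3$. The function $\Gamma$ is continuous, and $\Gamma(\lambda)\le m-1$, with equality if and only if $\lambda$ is uniform.*

*Proof.* See Appendix C.

**Algorithm.** Balance has an unrestricted version and a blind version. Put $\kappa=(d+2)(d-1)$. Let $b=0$ in the unrestricted version and $b=\kappa/d$ in the blind one. Let $n_0=\lceil n^{2/3}\rceil$, $n_2=\lceil n^{5/6}\rceil$ and $n_1=n-mn_0-n_2$, with $n$ large enough that $n_0>d$ and $n_1>0$.

> **Algorithm 2: Balance**
>
> **Stage 0.** Select the instances in turn, $n_0$ times each. Normalize their residual sums of squares to sum to one. Let $\tilde\lambda$ be a nearest probability vector with entries in $\{1/n,2/n,\dots\}$. Choose a radial $\pi$ that is feasible for $\tilde\lambda$ and within $1/n$ of the infimum $\Gamma(\tilde\lambda)$. (Blind version: $\pi\equiv\tilde\lambda$.)
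>
> **Stage 1.** For $n_1$ rounds, draw $I_t\sim\pi(X_t)$. Let $r_i$ be the number of these rounds given to $i$, and $Q_i'$ the sum of their $e_t^2$. Set
> $$\xi_i=\frac{2(1-\tilde\lambda_i)+b}{r_i},\qquad w_i=(1+\xi_i)\frac{Q_i'}{r_i},\qquad\hat\lambda_i=\frac{w_i}{\sum_jw_j}.$$
> If some $r_i=0$, set $\hat\lambda=\tilde\lambda$ instead.
>
> **Stage 2.** Let $A_i'$ be the current Gram matrices, and set
> $$H_i=\frac{\hat\lambda_i\sum_jA_j'-A_i'}{n_2},\qquad q_i(x)=\hat\lambda_i+\frac{d+2}2\,\frac{x^{\mathsf T}H_ix}{\|x\|^2}-\frac{\operatorname{Tr}H_i}2 .$$
> (Blind version: $q_i\equiv\hat\lambda_i+\operatorname{Tr}H_i/d$.) The $q_i$ sum to one. If one of them is negative somewhere, fall back to $q\equiv\hat\lambda$. For $n_2$ rounds, draw $I_t\sim q(X_t)$. Return the OLS estimates computed from all the data.

**Performance Analysis.** The two constants are
$$K_{\rm all}(\lambda)=2d\,\Gamma(\lambda)-(m-1)d(d+1),\qquad K_{\rm blind}(\lambda)=2(m-1)(d-1).$$

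**Theorem 5.** *Consider either the class of all algorithms, with $K=K_{\rm all}$, or the class of blind algorithms, with $K=K_{\rm blind}$.*

*(a) For every $\eta>0$, the corresponding version of Balance satisfies*
$$R_n=\frac S{n^2}\big(K(\lambda)+o(1)\big),$$
*uniformly over all $\beta$ and all variances with $\lambda_{\min}\ge\eta$.*

*(b) For every sequence of algorithms in the class, with arbitrary estimators, and every nonempty open set $\mathcal O\subset(0,\infty)^m$,*
$$\liminf_{n\to\infty}\ \sup_{(\sigma_i^2)\in\mathcal O,\ \beta\in(\mathbb R^d)^m}\Big(\frac{n^2R_n}S-K(\lambda)\Big)\ge0 .$$

Thus $K(\lambda)S/n^2$ is the exact local minimax regret up to $o(n^{-2})$. For $d\ge2$ we have $K_{\rm blind}\ge md/2$, so the order $mdS/n^2$ in Theorem 2 is optimal among blind algorithms.

By Proposition 4, $K_{\rm all}(\lambda)\le-(m-1)d(d-1)$, and $K_{\rm all}(\lambda)<0$ unless $d=1$ and all variances are equal. The optimal loss can be written as
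$$\frac{dS}{n-(d+1)-2\Gamma(\lambda)+o(1)} .$$
The static allocation with known variances wastes $m(d+1)$ samples. Balance, without knowing them, asymptotically wastes at most $d+2m-1$.

**Sketch of the proof of Theorem 5.** We split $\operatorname{Tr}A_i^{-1}$ into a term that depends on the trace of $A_i$ and a term driven by its traceless part (Appendix C). For (a), Stage 2 makes the traces proportional to $\hat\lambda$ up to a centered error of size $o(\sqrt n)$. The unrestricted version does the same for the traceless parts. The corrections $\xi_i$ then equalize the $m$ errors to second order (Appendix D). For (b), the normalized traces of any algorithm form an estimator of $\lambda$, to which we apply the van Trees inequality (Appendix E).

## 5. Conclusions

Under the assumptions of Riquelme et al. (2017), unknown variances cost at most a constant number of samples per model, uniformly in all parameters. The best coefficient of $n^{-2}$ depends on whether the learner uses the current context, and we determined it in both cases. The exact constants are asymptotic, with $m$ and $d$ fixed. Our results rely on Gaussian noise and concern the largest expected error, not the largest realized error.

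## A. Loss of a Residual-Based Algorithm (Proof of Lemma 1)

Condition on the seed and on all $n$ contexts. We show by induction on $t\ge md$ that, given the residuals up to time $t$, the current errors $\hat\beta_j-\beta_j$ are independent with laws $\mathcal N(0,\sigma_j^2A_j^{-1})$. Here $A_j$ is the current Gram matrix. At $t=md$ this is the usual law of OLS.

Given these residuals, the next instance $i$ is determined. Let $x$ be the next context, $\psi=x^{\mathsf T}A_i^{-1}x$, and
$$f=\sigma_i\epsilon_{t+1}-x^{\mathsf T}(\hat\beta_i-\beta_i)\sim\mathcal N\big(0,\sigma_i^2(1+\psi)\big).$$
Then $e_{t+1}/\sigma_i=f/(\sigma_i\sqrt{1+\psi})$ is conditionally standard normal.

The updated error is $\hat\beta_i-\beta_i+A_i^{-1}xf/(1+\psi)$. It is jointly Gaussian with $f$, and their covariance is $-\sigma_i^2A_i^{-1}x+\sigma_i^2A_i^{-1}x=0$. So it is independent of $f$. Its covariance matrix is
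$$\sigma_i^2\Big(A_i^{-1}-\frac{A_i^{-1}xx^{\mathsf T}A_i^{-1}}{1+\psi}\Big)=\sigma_i^2(A_i+xx^{\mathsf T})^{-1}.$$
The other errors are unchanged and independent of this pair. This completes the induction, and both claims follow. ∎

## B. Performance Guarantees for Shift-RSS

Here and in Appendix C we use the identity
$$\frac1x=\frac1y-\frac{x-y}{y^2}+\frac{(x-y)^2}{y^2x}\qquad(x,y>0). \tag{4}$$

### B.1. The Crossing Time (Proof of Lemma 3)

Since $V_N=N$ and $(N-c)^2\ge aN$, the time $\rho=\rho(a)$ is well defined. The function $(r-c)^2/r$ increases for $r>c$, so there is a unique real $\bar r=\bar r(a)\in(c,N]$ with $(\bar r-c)^2=a\bar r$. Put
$$h=\bar r-c,\qquad u=\rho-\bar r .$$
Then $a=h^2/\bar r<h$. Also, $\rho$ is the first integer $r>c$ with $V_r/r\le x(r)$, where
$$x(r)=\frac{(r-c)^2}{ar}=\frac{r-c}h\cdot\frac{1-c/r}{1-c/\bar r}.$$
Thus $x(r)\le(r-c)/h$ for $r\le\bar r$, and $x(r)\ge(r-c)/h$ for $r\ge\bar r$.

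**Step 1: tail bounds.** Let $J(x)=x-1-\log x$. The Dirichlet vector $(z_r/U_N)_r$ is independent of $U_N$, so $\mathbb E[U_r\mid V_1,\dots,V_N]=V_r$. By Jensen's inequality, $\mathbb Ee^{\theta V_r}\le(1-2\theta)^{-r/2}$ for $\theta<1/2$. By exchangeability, $V_r/r$ is a reverse martingale. Chernoff's bound, combined with Doob's maximal inequality in the second case, gives
$$\mathbb P(V_r/r\ge x)\le e^{-rJ(x)/2}\qquad(x\ge1), \tag{5}$$
$$\mathbb P(V_r/r\le x\text{ for some }r\in[s,N])\le e^{-sJ(x)/2}\qquad(0<x\le1,\ s>0). \tag{6}$$

**Step 2: second moments.** We claim that if $h\ge18$, then
$$\mathbb Eu^2\le15h,\qquad\mathbb E\frac{u^2}{\rho-1}\le25. \tag{7}$$
We treat three ranges of $u$.

*The range $u\ge0$.* If $u>t+1$ with $t\ge0$, then $\rho>r:=\lceil\bar r+t\rceil$, and so $V_r/r>1+t/h$. We have $r\ge h+t$ and $(1+y)J(1+y)\ge y^2/2$ for $y\ge0$. Hence (5) gives $\mathbb P(u>t+1)\le e^{-t^2/(4h)}$. It follows that $\mathbb E(u-1)_+^2\le4h$ and
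$$\mathbb Eu_+^2\le(2\sqrt h+1)^2\le5h.$$
Here $\rho-1\ge h$, so this range contributes at most $5h$ and $5$ to the two expectations in (7).

*The range $-h/2\le u<0$.* If $-h/2\le u\le-t$, then $\rho\ge h/2$ and $V_\rho/\rho\le1-t/h$. By (6) and $J(1-y)\ge y^2/2$, this has probability at most $e^{-t^2/(8h)}$. Here $\rho-1\ge h/2$, so this range contributes at most $8h$ and $16$.

*The range $u<-h/2$.* For $j\ge1$ let $y_j=2^{-j-1}h$ and $J_j=J(2^{-j})$. By (6), the event $y_j\le\rho-c<2y_j$ has probability at most $e^{-(c+y_j)J_j/2}$. On this event $u^2/(\rho-c)\le(2^{j+1}-1)^2y_j$. Using $ye^{-yJ_j/2}\le2/(eJ_j)$, we get
$$\mathbb E\Big[\frac{u^2}{\rho-c};\,u<-\frac h2\Big]\le\sum_{j\ge1}(2^{j+1}-1)^2\,\frac{2e^{-12J_j}}{eJ_j}<4 .$$
Indeed, the first two terms are below $3.4$ and $0.03$. Each later term is less than $1/100$ of the preceding one, because $J_{j+1}-J_j\ge\log2-1/8$ for $j\ge2$. Here $\rho-c<h/2$ and $\rho-1\ge\rho-c$, so this range contributes at most $2h$ and $4$.

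Adding the three ranges proves (7).

**Step 3: a substitute for Wald's identity.** Let $\omega=U_N/(U_N+z')$, where $z'\sim\chi_2^2$ is independent of the $z_r$. Then $\omega$ is independent of $(V_r)_r$, and $\mathbb E\omega=N/(N+2)$. We claim that
$$\mathbb EV_{\rho(a)}=\mathbb E\rho(a\omega). \tag{8}$$
Write
$$\mathbb EV_\rho=\sum_{r=1}^N\mathbb E\Big[\frac{Nz_r}{U_N}\mathbb 1\{\rho\ge r\}\Big].$$
The event $\{\rho\ge r\}$ depends only on $aV_1,\dots,aV_{r-1}$. Weighting the Dirichlet$(\frac12,\dots,\frac12)$ law by $Nz_r/U_N$ raises its $r$th parameter to $\frac32$. Under the weighted law, the first $r-1$ coordinates are distributed as $(z_l/(U_N+z'))_{l<r}=(\omega z_l/U_N)_{l<r}$. So the $r$th term equals $\mathbb P(\rho(a\omega)\ge r)$, and (8) follows.

**Step 4: the mean.** Define the finite number
$$D=\max\Big\{17,\ \sup_{0<a\le N-2c}\big(\bar r(a)-\mathbb E\rho(a)\big)\Big\}.$$
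If $h<18$, then $\bar r-\mathbb E\rho\le h-1<17$.

Now suppose $h\ge18$. The ratio $\bar r(a)/a=(1-c/\bar r(a))^{-2}$ decreases in $a$, so $\bar r(a\omega)\ge\omega\bar r(a)$. By the definition of $\rho$, by (8), and because $\bar r\le N$,
$$\bar r\,\mathbb E(1+u/h)^2=\frac{\mathbb E(\rho-c)^2}a\ge\mathbb EV_\rho\ge\bar r\,\mathbb E\omega-D\ge\bar r-2-D .$$
Expanding the square and using (7),
$$-\mathbb Eu\le\frac{\mathbb Eu^2}{2h}+\frac h{2\bar r}(2+D)\le\frac{17+D}2 .$$
Taking the supremum over $a$ gives $D\le(17+D)/2$. Therefore $D=17$.

**Step 5: conclusion.** If $a\le c$, the lemma follows from $\rho-1\ge c$. Otherwise $h>a>18$. Applying (4) with $x=\rho-1$ and $y=\bar r-1$, and then (7) and Step 4,
$$(\bar r-1)^2\,\mathbb E\frac1{\rho-1}\le\bar r-1+17+25=\bar r+41 .$$
On the other hand,
$$\frac{(\bar r-1)^2}a=\bar r\Big(1+\frac{c-1}h\Big)^2\ge\bar r+2(c-1)=\bar r+46 .$$
Comparing the two displays proves the lemma. ∎

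### B.2. Regret Bound (Proof of Theorem 2)

Let $N=n-md>50m$, and let $r_j=k_j-d$ be the final number of residuals of instance $j$. For fixed variances, the selections are functions of the standardized residuals alone. By Lemma 1 they are independent of the contexts. Lemma 1 and the inverse Wishart formula then give
$$\mathbb E\|\hat\beta_i-\beta_i\|^2=d\sigma_i^2\,\mathbb E\frac1{r_i-1}. \tag{9}$$

Fix $i$. We generate the squared standardized residuals from an i.i.d. $\chi_1^2$ list $z_1,\dots,z_N$. Instance $i$ always takes the leftmost unused entry, and every other instance takes the rightmost unused entry. The position read depends only on entries already revealed, so this construction has the correct law. Every entry is used once, so at the end $\sum_jQ_j/\sigma_j^2=U_N$.

Let $\gamma$ be the smallest winning score over the rounds of step 2 of the algorithm. If $r_j>25$, then at the last selection of $j$ its score was at least $\gamma$ and had denominator $(r_j-25)^2$. Residual sums of squares never decrease, so the final value satisfies $Q_j\ge\gamma(r_j-25)^2$. This is also true if $r_j=25$. By Cauchy–Schwarz,
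$$U_N\ge\gamma\sum_j\frac{(r_j-25)^2}{\sigma_j^2}\ge\gamma\,\frac{(N-25m)^2}S\ge\gamma\,\frac{N(N-50m)}S .$$

At a round whose winning score is $\gamma$, instance $i$ has some number $r\in[25,r_i]$ of residuals, and $\sigma_i^2U_r/(r-24)^2\le\gamma$. Together with the last display, this gives
$$(r-24)^2\ge aV_r,\qquad a=\lambda_i(N-50m).$$
Thus $r_i\ge\rho(a)$. By (9) and Lemma 3, the error of instance $i$ is at most $d\sigma_i^2/a=dS/(N-50m)$, which is (2). Finally,
$$R_n\le\frac{49\,mdS}{(n-m(d+50))(n-m(d+1))},$$
and both factors in the denominator are at least $n/2$ when $n\ge2m(d+50)$. ∎

## C. Auxiliary Results

### C.1. Properties of $\Gamma$ (Proof of Proposition 4)

By Cauchy–Schwarz,
$$d^2\lambda_i^2\le\mathbb E\pi_i(X)\,\mathbb E\|X\|^4=d(d+2)\,\mathbb E\pi_i(X),$$
which gives the first claim.

Suppose $\pi$ is feasible for $\lambda$, and $\lambda'\ge(1-\varepsilon)\lambda$ coordinatewise. Then $\pi'=(1-\varepsilon)\pi+\lambda'-(1-\varepsilon)\lambda$ is feasible for $\lambda'$, and $\pi'\ge(1-\varepsilon)\pi$. Hence
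$$\Gamma(\lambda')\le\frac{\Gamma(\lambda)}{1-\varepsilon}\max_i\frac{\lambda_i'(1-\lambda_i')}{\lambda_i(1-\lambda_i)} .$$
Exchanging $\lambda$ and $\lambda'$ proves continuity.

The choice $\pi\equiv\lambda$ gives $\Gamma\le m-1$. Cauchy–Schwarz gives $\Gamma\ge\big(\sum_i\sqrt{\lambda_i(1-\lambda_i)}\big)^2$, which equals $m-1$ for uniform $\lambda$.

Now suppose $\lambda_i<\lambda_j$. Choose a linear combination $\phi$ of $1$ and $\mathbb 1\{\|x\|\le1\}$ with $\mathbb E\phi(X)=1$ and $\mathbb E[\phi(X)\|X\|^2]=0$. Starting from $\pi\equiv\lambda$, add $s\phi$ to $\pi_i$ and subtract it from $\pi_j$. The result is feasible for small $s$. The objective in (3) has derivative $1/\lambda_j-1/\lambda_i<0$ at $s=0$, so $\Gamma(\lambda)<m-1$. ∎

### C.2. Decomposition of the Loss

Let $B\succ0$, $T=\operatorname{Tr}B/d$ and $C=B-TI$. Summing (4) over the eigenvalues of $B$ gives
$$\operatorname{Tr}B^{-1}=\frac dT+\frac{\operatorname{Tr}(C^2B^{-1})}{T^2}. \tag{10}$$

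From now on, $A=\sum_iA_i$, the matrices $C_i$ and $C$ are the traceless parts of $A_i$ and $A$, and matrix norms are Frobenius norms. The traceless part of $XX^{\mathsf T}$ has mean zero and expected squared norm $(1-1/d)\mathbb E\|X\|^4=\kappa$. Also $\operatorname{Tr}A\sim\chi^2_{nd}$. Therefore, for every algorithm,
$$\mathbb E\frac{d^2}{\operatorname{Tr}A}=\frac dn+\frac2{n^2}+O(n^{-3}),\qquad\mathbb E\|C\|^2=\kappa n . \tag{11}$$
For a blind algorithm, $I_t$ is independent of $X_t$ given the past. So $C_i$ is a sum of martingale differences, and
$$\mathbb E\operatorname{Tr}A_i=d\,\mathbb Ek_i,\qquad\mathbb E\|C_i\|^2=\kappa\,\mathbb Ek_i . \tag{12}$$
By Burkholder's inequality, every $L^p$ norm of $C$ with $p<\infty$ is $O(\sqrt n)$. For blind algorithms the same holds for $C_i$.

Finally, put $\Gamma_{\rm all}=\Gamma$ and $\Gamma_{\rm blind}\equiv m-1$, and write $\Gamma_\bullet$ for whichever applies. Define
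$$\Lambda_{\rm all}=2+2d\,\Gamma_{\rm all}+\kappa,\qquad\Lambda_{\rm blind}=2+2d\,\Gamma_{\rm blind}+m\kappa .$$
Since $\kappa+2=d(d+1)$, we have $K=\Lambda-md(d+1)$ in both classes. Also $L_n^*/S=d/n+md(d+1)/n^2+O(n^{-3})$. Hence
$$\frac{n^2R_n}S-K(\lambda)=n^2\Big(\frac{L_n}S-\frac dn\Big)-\Lambda(\lambda)+O(1/n). \tag{13}$$

## D. Performance Guarantees for Balance (Proof of Theorem 5(a))

Balance is residual-based, and its allocation is unchanged when all residuals are rescaled. We may therefore assume $S=1$. By Lemma 1 and (13), it suffices to show for every $i$ that
$$\lambda_i\,\mathbb E\operatorname{Tr}A_i^{-1}=\frac dn+\frac{\Lambda(\lambda)}{n^2}+o(n^{-2}). \tag{14}$$

All estimates below are uniform over $\lambda_{\min}\ge\eta$. We write $Z=O_*(n^\alpha)$ if the $L^p$ norm of $Z$ is $O(n^\alpha)$ as $n\to\infty$, for each finite $p$. An event is *negligible* if its probability is $O(n^{-s})$ for every $s$. We use three standard facts:

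- A centered sum of $l$ conditionally i.i.d. terms with bounded moments is $O_*(\sqrt l)$.
- If $Z=O_*(n^{-\alpha})$ with $\alpha>0$, then $\{|Z|>\varepsilon\}$ is negligible for each fixed $\varepsilon>0$.
- By Hölder's inequality, an $O_*(n^\alpha)$ variable restricted to a negligible event is $O_*(n^{-s})$ for every $s$.

The matrix $A_i$ dominates its Stage 0 part, whose inverse has diagonal entries distributed as $1/\chi^2_{n_0-d+1}$. So $A_i^{-1}=O_*(1)$. This lets us discard negligible events when inverting $A_i$ or its trace.

**Step 1: Stages 0 and 1.** By Lemma 1, $\tilde\lambda-\lambda=O_*(n^{-1/3})$. Given Stage 0, the pairs $(X_t,I_t)$ of Stage 1 are i.i.d. Let $p_i$ be the Gaussian integral of $\pi_i$, so that $p_i\ge\tilde\lambda_i^2/3$. Then
$$r_i=n_1p_i+O_*(\sqrt n),\qquad A_i'=n_1\tilde\lambda_iI+O_*(n^{2/3}).$$
In particular, the complement of $\mathcal E_1=\{\min_jr_j\ge\eta^2n/4\}$ is negligible.

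Let $\mathcal G$ be generated by the seed, all $n$ contexts and the Stage 0 residuals. The $r_j$ are $\mathcal G$-measurable. By Lemma 1, given $\mathcal G$, the variables $Q_j'/\lambda_j$ are independent with laws $\chi^2_{r_j}$. It follows that
$$\hat\lambda-\lambda=O_*(n^{-1/2}),\qquad\mathbb 1_{\mathcal E_1}/\hat\lambda_i=O_*(1),\qquad H_i=O_*(n^{-1/6}).$$
Moreover, on $\mathcal E_1$,
$$\begin{aligned}\mathbb E\Big[\frac{\lambda_i}{\hat\lambda_i}\,\Big|\,\mathcal G\Big]&=\lambda_i+\frac{r_i}{(r_i-2)(1+\xi_i)}\sum_{j\ne i}\lambda_j(1+\xi_j)\\&=1+\sum_j\lambda_j\xi_j+\frac{2(\tilde\lambda_i-\lambda_i)-b}{r_i}+O(n^{-2}).\end{aligned}$$
Write this as $1+\Delta_i/n$. The variable $\Delta_i$ is bounded on $\mathcal E_1$. We have $r_j/n-p_j\to0$ in probability, and $p=\tilde\lambda$ whenever $b\ne0$. By the choice of $\pi$ and the uniform continuity of $\Gamma$ on compact sets,
$$\Delta_i-\big(2\Gamma_\bullet(\lambda)+b(m-1/\lambda_i)\big)\to0\quad\text{in probability}. \tag{15}$$

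**Step 2: Stage 2.** Let $\mathcal E_2\subset\mathcal E_1$ be the event that, in addition, $\min_j\hat\lambda_j\ge\eta/2$ and the fallback is not used. It is determined by the history $\mathcal H$ at the end of Stage 1. By Step 1 its complement is negligible. We have
$$A_i-\hat\lambda_iA=\sum_{t\in\text{Stage 2}}\Big[(\mathbb 1\{I_t=i\}-\hat\lambda_i)X_tX_t^{\mathsf T}-H_i\Big],$$
and the summands are i.i.d. given $\mathcal H$. For symmetric $H$, the fourth moments of the uniform law on the sphere give
$$\mathbb E\Big[\frac{X^{\mathsf T}HX}{\|X\|^2}XX^{\mathsf T}\Big]=\frac{2H+(\operatorname{Tr}H)I}{d+2}.$$
So on $\mathcal E_2$ the summands are conditionally centered in the unrestricted version. In the blind version their traces are conditionally centered.

Put $T_i=\operatorname{Tr}A_i/d$, $T=\operatorname{Tr}A/d$ and $\delta_i=T_i-\hat\lambda_iT$. In both versions,
$$\mathbb E[\delta_i\mathbb 1_{\mathcal E_2}]=0,\qquad\delta_i=O_*(n^{5/12}),\qquad T_i=\lambda_in+O_*(\sqrt n).$$
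In the unrestricted version we also have $C_i=\hat\lambda_iC+O_*(n^{5/12})=\lambda_iC+O_*(n^{5/12})$.

**Step 3: the trace term.** On $\mathcal E_2$,
$$\frac1{T_i}=\frac1{\hat\lambda_iT}-\frac{\delta_i}{\hat\lambda_iTT_i}=\frac1{\hat\lambda_iT}-\frac{\delta_i}{\lambda_i^2n^2}+O_*(n^{-25/12}).$$
Hence $\mathbb E[1/T_i]=\mathbb E[\mathbb 1_{\mathcal E_1}/(\hat\lambda_iT)]+o(n^{-2})$. Since $T$ is $\mathcal G$-measurable, (11) and (15) give
$$\lambda_i\,\mathbb E\frac d{T_i}=\frac dn+\frac{2+2d\,\Gamma_\bullet(\lambda)+db(m-1/\lambda_i)}{n^2}+o(n^{-2}). \tag{16}$$

**Step 4: the traceless term.** In both versions $C_i=O_*(\sqrt n)$, so $A_i=\lambda_inI+O_*(\sqrt n)$. Therefore
$$\lambda_i\,\mathbb E\frac{\operatorname{Tr}(C_i^2A_i^{-1})}{T_i^2}=\frac{\mathbb E\|C_i\|^2}{\lambda_i^2n^3}+o(n^{-2}).$$
In the unrestricted version this equals $\kappa/n^2+o(n^{-2})$, by Step 2 and (11). In the blind version it equals $\kappa/(\lambda_in^2)+o(n^{-2})$, by (12).

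Add this to (16), where $db=0$ in the first case and $db=\kappa$ in the second. By (10), the sum is (14). ∎

## E. Lower Bound (Proof of Theorem 5(b))

**Step 1: a prior.** Fix a point of $\mathcal O$, with normalized variances $\lambda^0$. Let the $\theta_j=\log\sigma_j^2$ be independent, with smooth densities $\nu_j$ of finite Fisher information supported within $\varepsilon$ of their values at that point. Take $\varepsilon$ small enough that the variances stay in $\mathcal O$.

Let $[\lambda_i^-,\lambda_i^+]$ be the smallest interval containing $\lambda_i$ on the support, and let $\bar\lambda=\mathbb E\lambda$. We write $o_\varepsilon(1)$ for quantities that do not depend on $n$ and vanish as $\varepsilon\to0$.

Independently of $\theta$, let the $\beta_i$ be i.i.d. $\mathcal N(0,nvI)$, where $v$ bounds all variances on the support. Expectations now include this prior. By (13) and the continuity of $\Gamma$, it suffices to prove
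$$\ell:=\liminf_n\,n^2\big(\mathbb E[L_n/S]-d/n\big)\ge\Lambda(\lambda^0)-o_\varepsilon(1). \tag{17}$$
We may assume $\ell<\infty$ and pass to a subsequence that attains the lower limit.

The selection rule contributes no factor depending on the parameters to the likelihood. So, given $\theta$, the seed and the data, $\beta_i$ is Gaussian with covariance
$$\sigma_i^2\Big(A_i+\frac{\sigma_i^2}{nv}I\Big)^{-1}\succeq\sigma_i^2B_i^{-1},\qquad B_i:=A_i+I/n .$$
Put $T_i=\operatorname{Tr}B_i/d$, $T=\sum_iT_i$ and $\hat\lambda_i=T_i/T$. The maximum of the errors is at least their $\lambda$-weighted average. Hence, by (10),
$$\mathbb E\frac{L_n}S\ge\mathbb E\sum_i\lambda_i^2\operatorname{Tr}B_i^{-1}=\mathbb E\frac dT+\mathbb E\frac{dW}T+\mathbb EM, \tag{18}$$
where
$$W=\sum_i\frac{(\hat\lambda_i-\lambda_i)^2}{\hat\lambda_i}\ge0,\qquad M=\sum_i\frac{\lambda_i^2}{T_i^2}\operatorname{Tr}(C_i^2B_i^{-1})\ge0 .$$
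Since $T=\operatorname{Tr}A/d+m/n$, (11) gives $\mathbb E[d/T]=d/n+2/n^2+O(n^{-3})$.

The event $\mathcal E=\{|T/n-1|\le n^{-1/4}\}$ depends only on the contexts, and $\mathbb P(\mathcal E)\to1$. As $\ell<\infty$, (18) implies $\mathbb E[W\mathbb 1_{\mathcal E}]=O(1/n)$. So $T_i/n-\lambda_i\to0$ in probability. The convergence also holds in $L^1$, because $T_i/n\le T/n$ is bounded in $L^2$.

**Step 2: the cost of random contexts.** Let $B=\sum_iB_i$. For any matrix $Z$,
$$\operatorname{Tr}(C_iB_i^{-1}C_i)\ge2\operatorname{Tr}(Z^{\mathsf T}C_i)-\operatorname{Tr}(Z^{\mathsf T}B_iZ).$$
Taking $Z=B^{-1}C$ and summing gives $\sum_i\operatorname{Tr}(C_i^2B_i^{-1})\ge\operatorname{Tr}(C^2B^{-1})$. Since $B/n\to I$ and $n\lambda_i/T_i\to1$ in probability,
$$n^2M\ge(1-o_{\mathbb P}(1))\,\|C\|^2/n.$$
The variable $\|C\|^2/n$ has mean $\kappa$ and is bounded in $L^2$, and $M\ge0$. Thus, for every algorithm,
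$$\liminf n^2\,\mathbb EM\ge\kappa . \tag{19}$$

For a blind algorithm, $\|C_i\|^2/n$ is bounded in $L^2$, and by (12) its mean tends to $\kappa\bar\lambda_i$. In particular, $B_i/n-\lambda_iI\to0$ in probability. So $n^2M\ge(1-o_{\mathbb P}(1))\sum_i\|C_i\|^2/(n\lambda_i^+)$, and
$$\liminf n^2\,\mathbb EM\ge\kappa\sum_i\frac{\bar\lambda_i}{\lambda_i^+}=m\kappa-o_\varepsilon(1). \tag{20}$$

**Step 3: the cost of unknown variances.** Let $g_i$ be the projection of $\hat\lambda_i$ onto $[\lambda_i^-,\lambda_i^+]$. It is a bounded function of the data. The function $x\mapsto(x-\lambda_i)^2/x$ increases as $x$ moves away from $\lambda_i$, so
$$W\ge\sum_i(g_i-\lambda_i)^2/\lambda_i^+ .$$

We now use the van Trees argument (Gill and Levit, 1995). The derivative of the joint log-density with respect to $\theta_j$ is
$$Z_j=\frac{\nu_j'(\theta_j)}{\nu_j(\theta_j)}+\frac12\sum_t\mathbb 1\{I_t=j\}(\epsilon_t^2-1).$$
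The prior terms are independent and centered. The other terms are martingale differences, and only one $j$ is active in each round. Hence the $Z_j$ are orthogonal, and $\mathbb EZ_j^2=\mathbb Ek_j/2+O(1)$.

Integrating by parts in $\theta_j$, and using that $\mathcal E$ is independent of $\theta$,
$$\mathbb E[\mathbb 1_{\mathcal E}(g_i-\lambda_i)Z_j]=\mathbb P(\mathcal E)\,\mathbb E[\partial_j\lambda_i],\qquad\partial_j\lambda_i=\lambda_i(\mathbb 1\{i=j\}-\lambda_j).$$
Apply Bessel's inequality to $\mathbb 1_{\mathcal E}(g_i-\lambda_i)$ and sum over $i$. This gives
$$\mathbb E[W\mathbb 1_{\mathcal E}]\ge\mathbb P(\mathcal E)^2\sum_j\frac{\alpha_j}{\mathbb Ek_j/2+O(1)},\qquad\alpha_j=\sum_i\frac{(\mathbb E\,\partial_j\lambda_i)^2}{\lambda_i^+}=\lambda_j^0(1-\lambda_j^0)+o_\varepsilon(1). \tag{21}$$

It remains to constrain the $\mathbb Ek_j$. Define $\pi_j(x)=n^{-1}\sum_t\mathbb P(I_t=j\mid X_t=x)$. Then $p_j:=\mathbb E\pi_j(X)=\mathbb Ek_j/n$. Moreover, $\pi$ is feasible for the vector $\mu$ with
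$$\mu_j=\frac{\mathbb E\operatorname{Tr}A_j}{nd}\to\bar\lambda_j .$$
By Proposition 4, the $p_j$ are bounded away from zero for large $n$. By (3), $\sum_j\mu_j(1-\mu_j)/p_j\ge\Gamma(\mu)$. For a blind algorithm, (12) gives $p=\mu$, so this sum equals $m-1$. In both cases, (21) and the continuity of $\Gamma$ give
$$\liminf n^2\,\mathbb E\frac{dW}T\ge2d\,\Gamma_\bullet(\bar\lambda)\min_j\frac{\alpha_j}{\bar\lambda_j(1-\bar\lambda_j)}\ge2d\,\Gamma_\bullet(\lambda^0)-o_\varepsilon(1). \tag{22}$$

Substituting (22) and either (19) or (20) into (18) proves (17). Letting $\varepsilon\to0$ completes the proof. ∎
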